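# A short proof of soundness and completeness for data-driven covariate selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether a treatment affects an outcome, and which covariates to adjust for, can sometimes be read from the conditional independencies in observational data. Entner, Hoyer and Spirtes (2013) gave two rules for this task and proved them sound and complete when all observed covariates precede the treatment. We give a simpler proof. Completeness follows from a single construction: hide the treatment, make it a cause of the outcome, and observe a noisy copy of it instead. When neither rule applies, this preserves every observed independence, whether or not the copy affects the outcome. The proof rests on one elementary identity for d-connection, and allows arbitrary latent variables, including mediators.

## 1 INTRODUCTION

An association between a treatment and an outcome may reflect a causal effect, a common cause, or both. For example, patients who take a drug may recover sooner because the drug works, or because taking it is a sign of good medical care. With a known causal graph, the back-door criterion identifies sets of covariates that remove such confounding. With an unknown graph, one must first ask what the data can reveal.

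Entner et al. (2013) answered this question for inference based on conditional independence, with pre-treatment covariates. One of their rules establishes an effect and supplies an adjustment set, and the other establishes that there is no effect. Their main result is that both rules are correct, and that the independencies leave the question open whenever neither applies.

Their completeness proof splits according to whether the effect is present. It modifies the graph in three ways, and examines for each modification which independencies might change. In this paper we use one construction for all graphs, and verify it once. The verification is short because the tests made by the two rules, together with the independencies among the covariates, determine all other observed independencies.

## 2 MODEL AND PROBLEM SETUP

We keep the assumptions of Entner et al. (2013). The causal structure is a directed acyclic graph (DAG) $G$ on a finite set $\{x,y\}\cup\mathcal W\cup\mathcal U$. The treatment $x$, the outcome $y$ and the covariates $\mathcal W$ are observed, while $\mathcal U$ is latent. Either set may be empty, and there is no selection bias. Every vertex counts as its own ancestor.

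Neither $x$ nor $y$ is an ancestor of a member of $\mathcal W$, and $y$ is not an ancestor of $x$. Equivalently, $G$ has a topological order in which

$$\mathcal W<x<y. \tag{1}$$

(List the ancestors of $\mathcal W$ first, then the remaining ancestors of $x$, then everything else.) Latent variables may appear anywhere in this order.

**Definition 1** (D-connection). *An interior vertex of a path is a* collider *if both of its edges on the path point into it. The path is* active *given a set $\mathcal C$ if every collider is an ancestor of a member of $\mathcal C$, and no other interior vertex is in $\mathcal C$. For distinct $a,b\notin\mathcal C$, we write $a\sim b\mid\mathcal C$ if an active path joins them.*

The distribution is Markov and faithful to $G$. Thus two sets of variables are dependent given $\mathcal C$ exactly when $a\sim b\mid\mathcal C$ for some $a$ in the first and some $b$ in the second. Every DAG carries a linear Gaussian model with this property (Spirtes et al., 2000, Theorem 3.2).

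We say that $x$ *has an effect* on $y$ if there is a directed path from $x$ to $y$. Without latent mediators, this is the condition used in the original proofs, namely that the edge $x\to y$ is present.

A *back-door path* is a path from $x$ to $y$ whose first edge points into $x$. A set $\mathcal Z\subseteq\mathcal W$ is *admissible* if no back-door path is active given $\mathcal Z$. Since $\mathcal Z$ contains no descendant of $x$, the back-door theorem (Pearl, 2009) then gives

$$P(y\mid \mathrm{do}(x))=\sum_{\mathcal Z}P(y\mid x,\mathcal Z)\,P(\mathcal Z).$$

## 3 INFERENCE RULES

Throughout, $\mathcal Z$ denotes a subset of $\mathcal W$, and $w,w'$ denote distinct members of $\mathcal W\setminus\mathcal Z$. The rules of Entner et al. (2013) are as follows.

**R1:** If some $w$ and $\mathcal Z$ satisfy

$$w\not\perp\!\!\!\perp y\mid\mathcal Z\quad\text{and}\quad w\perp\!\!\!\perp y\mid\mathcal Z\cup\{x\},$$

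conclude that $x$ has an effect on $y$ and that $\mathcal Z$ is admissible.

**R2:** If some $\mathcal Z$ satisfies $x\perp\!\!\!\perp y\mid\mathcal Z$, or some $w$ and $\mathcal Z$ satisfy

$$w\not\perp\!\!\!\perp x\mid\mathcal Z\quad\text{and}\quad w\perp\!\!\!\perp y\mid\mathcal Z,$$

conclude that $x$ has no effect on $y$.

The next two statements are their Theorems 2 and 3. In both, the assumptions of Section 2 hold and the tests are answered by an independence oracle.

**Theorem 1** (Soundness). *Every conclusion drawn by R1 or R2 is true.*

**Theorem 2** (Completeness). *If neither rule applies, there are two models that satisfy the assumptions of Section 2 and have exactly the same conditional independencies among the observed variables as the true model, such that $x$ has an effect on $y$ in one and no effect in the other. Hence the observed independencies and dependencies cannot decide whether there is an effect.*

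Both proofs are in the Appendix. To obtain the two models, rename the vertex $x$ of $G$ as $h$ and declare it latent. Then add a new observed vertex $x$ and the edges

$$x\leftarrow h\to y,$$

keeping $h\to y$ if it is already present. Call this graph $H_0$, and let $H_1$ be $H_0$ with the further edge $x\to y$.

The idea is that the rules list the ways of telling a treatment from a noisy copy of a hidden cause of $y$. Such a copy is always associated with $y$, and any covariate associated with the copy is associated with $y$. Rule R2 looks for a failure of these two properties. Conditioning on the copy does not remove that covariate's association with $y$, and R1 looks for a failure of this property.

For example, let $G$ be $w\to x\to y$. Then R1 applies, and indeed $x$ separates $w$ from $y$ in $G$ but not in $H_0$. If a latent confounder $x\leftarrow u\to y$ is added to $G$, neither rule applies, and $G$, $H_0$ and $H_1$ have the same observed independencies.

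## 4 RELATED WORK

The closest work is the proof of Entner et al. (2013), which is also the simplest earlier proof known to us. Our soundness argument is theirs, restated for walks so that it needs no outside lemma on joining intersecting paths. The strategy of proving completeness by exhibiting an indistinguishable graph is also theirs.

The simplification lies in how that graph is built and checked. When $x\to y$ is present, they first add a latent confounder. They then delete $x\to y$ and join every parent of $x$ to $y$. When the edge is absent, they add it. Each of these three steps has its own equivalence argument. Our vertex $h$ does the work of the first two steps, and the same verification covers $H_0$ and $H_1$ without asking whether $G$ has an effect or a confounder. It also covers two matters that their appendix does not spell out: latent mediators, and independencies between covariates conditional on $y$.

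The tools we use are familiar. The description of d-connection by walks appears in Shachter (1998) and Koster (2002), and Zhao (2024) develops an algebra of such walks. Lemma 2 below is a graphical counterpart of the recursion for partial covariances. It is close to weak transitivity (Pearl, 1988), and to the rules that infer ancestral relations from the effect of conditioning on one more variable (Claassen and Heskes, 2011). We claim no novelty for either lemma, and prove both.

Several other results use heavier graphical machinery. Zhang (2008) shows that an invisible edge of an ancestral graph is compatible with a latent confounder, and Andrews et al. (2020) study the completeness of the FCI algorithm under tiered background knowledge. Li et al. (2025) use ancestral graphs to confine the search in R1 and R2 to Markov blankets, and Liu et al. (2026) give rules that do not require pre-treatment covariates. Garcez Vicente et al. (2026) extend the rules to cyclic models by reduction to the acyclic results. None of these results is needed here.

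## 5 CONCLUSIONS

We have reproved the soundness and completeness of R1 and R2 under the original assumptions. When neither rule applies, the observed independencies are consistent with the treatment being a mere proxy for a hidden cause. The two witnessing graphs differ in a single edge. Both contain the back-door path $x\leftarrow h\to y$, so in this case the independencies cannot certify any set as admissible either.

Like the original theorem, the result concerns conditional independencies only. Parametric assumptions, or other constraints on the observed distribution, may settle cases that the rules leave open.

## APPENDIX: PROOFS

### Preliminaries

A *walk* may traverse edges in either direction, and may repeat vertices and edges. Each interior visit to a vertex is classified separately as a collider or a non-collider. A walk is *$\mathcal C$-open* if its colliders are in $\mathcal C$ and its non-colliders are outside $\mathcal C$. The following fact is standard.

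**Lemma 1.** *$a\sim b\mid\mathcal C$ if and only if a $\mathcal C$-open walk joins $a$ and $b$.*

*Proof.* Given an active path, insert at each collider outside $\mathcal C$ a detour down a shortest directed path to $\mathcal C$ and back. The resulting walk is open.

Conversely, an open walk meets the conditions of Definition 1. Take a shortest walk from $a$ to $b$ that meets them. Its endpoints do not recur. If another vertex $v$ occurs twice, cut out the part between the two visits. If $v$ is now a non-collider, it was one at one of the two visits, so $v\notin\mathcal C$. If $v$ is now a collider, the old walk entered its first visit along an edge into $v$. From there it followed the arrows until it met a collider (possibly that visit itself), since it could not return to $v$ along a directed cycle. So $v$ is an ancestor of $\mathcal C$. In both cases the shorter walk meets the conditions, a contradiction. The shortest walk is therefore a path. □

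Segments of open walks are open, so we always choose a witness for $a\sim b\mid\mathcal C$ that stops at its first visit to $b$. From any vertex of a walk, following the arrows along the walk leads to a collider or an endpoint. Hence:

> (A) Every vertex of a $\mathcal C$-open walk from $a$ to $b$ is an ancestor of a member of $\{a,b\}\cup\mathcal C$.

**Lemma 2.** *In any DAG, if $t$ is not an ancestor of any member of $\{a,b\}\cup\mathcal C$, then*

$$a\sim b\mid\mathcal C\cup\{t\}\iff a\sim b\mid\mathcal C\ \ \text{ or }\ \ \big(a\sim t\mid\mathcal C\ \text{ and }\ b\sim t\mid\mathcal C\big).$$

*Proof.* Take a witness for the left side. If it avoids $t$, it is $\mathcal C$-open. Otherwise its segments up to the first visit to $t$ and from the last visit to $t$ are $\mathcal C$-open.

Conversely, by (A), a $\mathcal C$-open walk from $a$ to $b$ avoids $t$, so it remains open given $\mathcal C\cup\{t\}$. Also by (A), witnesses for $a\sim t\mid\mathcal C$ and $b\sim t\mid\mathcal C$ contain no child of $t$. Joining them therefore makes $t$ a collider, and gives a walk that is open given $\mathcal C\cup\{t\}$. □

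### Proof of Theorem 1 (Soundness)

**R1:** Take a $\mathcal Z$-open walk from $w$ to $y$. It must visit $x$, since it is not open given $\mathcal Z\cup\{x\}$. By (A) and (1), $x$ is an ancestor of $y$.

Let $G^-$ be $G$ without the edges out of $x$. The segment of the walk up to its first visit to $x$ contains no child of $x$, by (A) and (1). So $w\sim x\mid\mathcal Z$ in $G^-$. A back-door path active given $\mathcal Z$ in $G$ would also be active in $G^-$, because no directed path to $\mathcal Z$ passes through $x$. Lemma 2 with $t=x$ would then give $w\sim y\mid\mathcal Z\cup\{x\}$ in $G^-$, and hence in $G$. This contradicts the premise of R1, so $\mathcal Z$ is admissible.

**R2:** Suppose there is a directed path from $x$ to $y$. By (1) it avoids $\mathcal Z$, so $x\sim y\mid\mathcal Z$. Appending it to any $\mathcal Z$-open walk from $w$ to $x$ gives a $\mathcal Z$-open walk from $w$ to $y$. Thus neither premise of R2 can hold. □

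### Proof of Theorem 2 (Completeness)

Let $H$ be either of the graphs $H_0,H_1$ of Section 3. Inserting the new $x$ directly after $h$ in the order (1) gives a topological order of $H$ with $\mathcal W<h<x<y$. So $H$, with a faithful linear Gaussian model, satisfies the assumptions of Section 2. The vertex $x$ has no children in $H_0$, and has the single child $y$ in $H_1$. It remains to show that $G$ and $H$ agree on every statement $a\sim b\mid\mathcal C$ about observed variables.

Use Lemma 2 to remove $y$ from the conditioning set. In each resulting statement that does not have $y$ as an endpoint, use it again to remove $x$ from the conditioning set. By (1), both steps are valid in both graphs. Only three kinds of statement remain. To check them, let $K$ be the common subgraph

$$K=G-\{x\}=H-\{h,x\}.$$

**(a)** *$w\sim w'\mid\mathcal Z$.* By (A), a witness in either graph consists of ancestors of $\mathcal W$. It therefore lies in $K$, and is a witness in both graphs.

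**(b)** *$x\sim y\mid\mathcal Z$.* This holds in $G$ because R2 does not apply, and in $H$ because of the path $x\leftarrow h\to y$.

**(c)** *The three statements*

$$w\sim x\mid\mathcal Z,\qquad w\sim y\mid\mathcal Z,\qquad w\sim y\mid\mathcal Z\cup\{x\}.$$

Suppose the first holds in $G$. Then so does the second, because R2 does not apply, and so does the third, because R1 does not apply. A witness for the first becomes, in $H$, a $\mathcal Z$-open walk from $w$ to $h$ that avoids the new $x$. Extending it by $h\to x$ or by $h\to y$ proves all three statements in $H$.

Suppose instead that the first fails in $G$. Take a witness for any of the three, in either graph. It has no interior visit to $y$: if its target is $y$ it stops there, and if its target is $x$ it avoids $y$ by (A). The only vertex of $K$ on an added edge is $y$. So if the walk leaves $K$, it first does so along an edge of $G$, arriving at the original treatment vertex. The segment up to that point would give $w\sim x\mid\mathcal Z$ in $G$, a contradiction. The walk therefore lies in $K$, and is a witness in both graphs. □

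## References

Andrews, B., Spirtes, P., and Cooper, G. F. (2020). On the completeness of causal discovery in the presence of latent confounding with tiered background knowledge. In *AISTATS*, PMLR 108:4002–4011.

Claassen, T. and Heskes, T. (2011). A logical characterization of constraint-based causal discovery. In *27th Conference on Uncertainty in Artificial Intelligence*.

Entner, D., Hoyer, P. O., and Spirtes, P. (2013). Data-driven covariate selection for nonparametric estimation of causal effects. In *AISTATS*, JMLR W&CP 31.

Garcez Vicente, A. L., van Seeventer, G., and Salehkaleybar, S. (2026). Data-driven and cycle-agnostic covariate selection for nonparametric causal effect estimation. arXiv:2605.06385.

Koster, J. T. A. (2002). Marginalizing and conditioning in graphical models. *Bernoulli*, 8(6):817–840.

Li, Z., Guo, X., Xie, F., Zeng, Y., Zhang, H., and Geng, Z. (2025). Local learning for covariate selection in nonparametric causal effect estimation with latent variables. In *NeurIPS*. arXiv:2411.16315.

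Liu, Z., Li, Z., Xie, F., Zeng, Y., Zhang, H., and Zhang, K. (2026). Local covariate selection for average causal effect estimation without pretreatment and causal sufficiency assumptions. arXiv:2605.21548.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Pearl, J. (2009). *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2nd edition.

Shachter, R. D. (1998). Bayes-Ball: The rational pastime. In *14th Conference on Uncertainty in Artificial Intelligence*.

Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press, 2nd edition.

Zhang, J. (2008). Causal reasoning with ancestral graphs. *Journal of Machine Learning Research*, 9:1437–1474.

Zhao, Q. (2024). A matrix algebra for graphical statistical models. arXiv:2407.15744.
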